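\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\In}{\mathrm{In}}

\begin{document}
\title{The Decoding Redundancy of Linear Block Codes:\\
Gallager B Is Universal Above Logarithmic Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The trapping redundancy of a code is the number of parity checks needed to avoid
certain configurations that tend to make iterative decoders fail. We ask how many
checks are needed for a decoder actually to succeed. We prove that every binary
linear code of length $n$ and minimum distance at least $\kappa\log n$, where
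$\kappa$ is an absolute constant, has a parity-check matrix with $n^{O(1)}$ rows,
repetitions allowed, on which the Gallager B decoder with one suitable threshold
converges to a nearest codeword for every received word. This may take
exponentially many iterations. We also prove that every syndrome decoder given by
a circuit of polynomial size is matched by Gallager B with polynomially many rows
and polynomially many iterations. In this second result the threshold depends on
the node degree, and $\kappa$ depends on the exponent of the circuit size. The code
need not have any checks of low weight. In contrast, belief propagation at a
constant noise level needs exponentially many rows when the dual distance is
linear. The matrices are explicit, but far too large for practical use.
\end{abstract}
\textbf{Index Terms} Gallager B Decoder, Maximum-Likelihood Decoding, Redundant
Parity Checks, Trapping Redundancy, Trapping Sets.

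\section{Introduction}

An iterative decoder works with a parity-check matrix, and different matrices of
one code make it fail on different error patterns~\cite{richardson}. Laendner,
Hehn, Milenkovic, and Huber~\cite{lhmh} asked how many redundant rows it takes to
remove whole classes of such failures at once. Following the work of Schwartz and
Vardy on erasures~\cite{sv}, they defined the \emph{trapping redundancy}, the
number of rows needed to avoid small sets of columns that violate few checks.
Tsunoda and Fujiwara~\cite{tf} later showed that this combinatorial goal can often
be met with no redundant rows at all. Meeting it does not guarantee successful
decoding, however, so the motivating question remains.

What is known about that question suggests that the answer is large for general
codes. The stopping redundancy is exponential when the distance and the dual
distance are both linear~\cite{sv}, and the pseudocodeword redundancy of most codes
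is infinite~\cite{zsf}. Zhu~\cite{zhu} proved limits on what redundant checks of
small weight can do for erasure decoding. Zumbr\"agel~\cite{zum} defined a
redundancy for bit flipping and bounded it for finite-geometry, Hamming, and simplex
codes, and Bossert~\cite{bossert} studied iterative decoding of short cyclic codes
with minimum-weight dual codewords. The closest general positive result is due to
Rudolph and Robbins~\cite{rr}: any decoding function of a linear code is a weighted
majority of parity checks. In general this uses exponentially many checks.

We show that polynomially many rows are enough for Gallager's
algorithm~B~\cite{gallager}, whose messages are single bits. The only assumption on
the code is that its minimum distance exceeds a constant multiple of $\log n$. Our
first result is that the decoder can be made a maximum-likelihood (ML) decoder for
the binary symmetric channel (BSC), on every received word, if the number of
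iterations is unrestricted. Our second result is that, with degree-dependent
thresholds, it matches any decoding circuit of polynomial size within polynomially
many iterations. Thus, when the distance is superlogarithmic, a family of linear
codes is efficiently decodable on the BSC if and only if it is efficiently
decodable by Gallager~B. Only redundant rows are used, and the Tanner graph has no
auxiliary variable nodes. Rows may be dense and may be repeated.

The proof uses the multiplicities of the rows to program the decoder. Its estimate
is drawn to within constant distance of a codeword, and the positions in which the
two differ then record the state of a computation. We borrow the description of a
parity-check matrix by a potential function~\cite{bb}, the Fourier expansion
behind~\cite{rr}, and small-bias sets~\cite{nn,aghp}. The rule for the
multiplicities resembles the storage rule of an associative memory~\cite{hopfield}.

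Section~\ref{sec:def} describes the decoder and the basic interpolation lemma. The
main theorems are stated and proved in Section~\ref{sec:main}.
Section~\ref{sec:comp} compares them with belief propagation (BP) and applies them
to specific families of codes. Section~\ref{sec:concl} lists open questions.

\section{Definitions and Background}\label{sec:def}

Throughout, $\C$ is a binary linear $[n,k,d]$ code with $n\ge2$ and $k\ge1$, and
logarithms are to base two. We identify a vector with its support, and write $|v|$
for its weight and $e_i$ for the $i$-th unit vector.

Fix an information set $I$, and let $P$ be the set of the other $r=n-k$ positions.
Let $c(x)$ be the codeword that agrees with $x$ on $I$, and put $g_i=c(e_i)$ for
$i\in I$. The \emph{syndrome} of $x$ is $s(x)=x+c(x)$, a vector supported on $P$.
For $j\in P$, let $p_j\in\C^\perp$ be the check with $p_j\cdot x=s(x)_j$. Its only
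position in $P$ is $j$.

\subsection{The Decoder and Its Trapping Sets}

A parity-check matrix is a list of rows that span $\C^\perp$. Repeated rows are
allowed, as in the ensembles of~\cite{lhmh}. Each copy is a separate check node and
is counted separately.

\begin{definition}
The \emph{Gallager B decoder} with thresholds $b_1,\dots,b_n$ acts on a received
word $y$ as follows. Initially, variable $i$ sends $y_i$ to all its checks. In one
iteration, every check sends to each neighbor the sum modulo two of the messages
from its other neighbors. Variable $i$ then sends $y_i+1$ to a check if at least
$b_i$ of its other checks sent $y_i+1$, and sends $y_i$ otherwise.

Let $N_i$ be the number of all checks that sent $y_i+1$ to $i$. The \emph{estimate}
$x$, initially $y$, has $x_i=y_i+1$ exactly when $N_i\ge b_i$. The decoder
\emph{converges} to $c\in\C$ within $T$ iterations if, from iteration $T$ on, the
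estimate and all variable messages agree with $c$, and no other codeword occurs as
an earlier estimate.
\end{definition}

All our thresholds are constant in time and satisfy $b_i>\frac12\deg i$. Thresholds
that depend on the degree are customary for irregular graphs~\cite{lmss}. The
decoder commutes with adding a codeword to $y$.

If $N_i\ne b_i$, then variable $i$ sends $x_i$ to all its checks. If $N_i=b_i$, we
call $i$ \emph{tied}. A tied variable returns to each check the complement of the
message it received from that check.

\begin{definition}
The \emph{decoding redundancy} $D(\C)$ is the least number of rows of a
parity-check matrix on which Gallager B, with a single threshold
$b>\frac12\max_i\deg i$, converges to a nearest codeword for every received word.
\end{definition}

In the operational sense of~\cite{richardson}, a trapping set is the set of
positions that a run of the decoder does not eventually get right. On a matrix as
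above, the only trapping sets are supports of codewords, and they occur only when
an ML decoder errs too.

\subsection{The Potential of a Redundant Matrix}

The \emph{potential} of a list of rows is $f(x)=\sum_h(-1)^{h\cdot x}$. It is
constant on cosets of $\C$. Since $\sum_{h\ni i}(-1)^{h\cdot x}=(f(x)-f(x+e_i))/2$,
we have $\deg i=(f(0)-f(e_i))/2$. Suppose that every variable $j$ sends $x_j$ to
all its checks, and put $\varepsilon_i=(-1)^{x_i+y_i}$. Check $h$ sends
$x_i+h\cdot x$ to $i$, and therefore
\begin{equation}\label{eq:count}
4N_i=f(0)-f(e_i)+\varepsilon_i\bigl(f(x+e_i)-f(x)\bigr).
\end{equation}

The list of all dual codewords has potential zero outside $\C$;
compare~\cite[Sec.~III-A]{lhmh}. Small-bias sets approximate this with few rows.
By~\cite{nn,aghp}, for every $\epsilon>0$ one can construct, in time polynomial in
$n/\epsilon$, a nonempty multiset $S\subseteq\C^\perp$ such that
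$|\sum_{h\in S}(-1)^{h\cdot x}|\le\epsilon|S|$ for all $x\notin\C$.

\begin{lemma}\label{lem:interp}
Let $G$ be an integer-valued function on the nonzero cosets of $\C$, and let
$W\ge\sum_v|G(v)|$ be a positive integer. In time polynomial in $nW$ one can
construct an even integer $\lambda\ge4$ and a list of dual codewords, each occurring
an even number of times, whose potential satisfies $f(0)\ge\lambda(W-1)$ and
\[
|f(x)-\lambda G(x)|\le\lambda\qquad\text{for all }x\notin\C .
\]
\end{lemma}
\begin{IEEEproof}
Take $S$ with $\epsilon=1/(2W)$, repeat it four times, and let $\lambda$ be its new
size. Give each $h\in S$ the multiplicity $W+\sum_vG(v)(-1)^{h\cdot v}\ge0$. If
$f_S$ is the potential of $S$, then $f(x)=Wf_S(x)+\sum_vG(v)f_S(x+v)$. Now $f_S$
equals $\lambda$ on $\C$ and has absolute value at most $\lambda/(2W)$ elsewhere.
Both claims follow.
\end{IEEEproof}

\section{The Decoding Redundancy: A Constructive Approach}\label{sec:main}

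\subsection{Bounds on the Number of Rows}

\begin{theorem}\label{thm:ml}
There is an absolute constant $\kappa$ such that every binary linear $[n,k,d]$ code
with $d\ge\kappa\log n$ satisfies
\[
D(\C)\le n^{O(1)} .
\]
The matrix and the threshold can be computed in polynomial time from a generator
matrix. The decoder converges within $2^kn^{O(1)}$ iterations.
\end{theorem}

\begin{theorem}\label{thm:circuit}
For every integer $a\ge1$ there is a constant $\kappa$ with the following property.
Let $d\ge\kappa\log n$, and let $\psi:\F^P\to\F^n$ be computed by a Boolean circuit
of fan-in two and size at most $n^a$. Then one can compute, in time $n^{O_a(1)}$, a
parity-check matrix of $\C$ with $n^{O_a(1)}$ rows and thresholds depending only on
the degree, such that Gallager B converges within $O_a(n^{a+1}\log n)$ iterations
for every $y$. Whenever $y+\psi(s(y))$ is a codeword, the limit is that codeword or
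one strictly closer to $y$.
\end{theorem}

Both theorems follow from a simulation of the following model.

\begin{definition}
A \emph{program} is a finite directed graph with a start node. It runs on a fixed
word $y$ and maintains a codeword $c$. Its nodes are of three types:
$\mathrm{test}(i)$ branches on the bit $y_i+c_i$; $\mathrm{move}(g)$, for a fixed
$g\in\C$, replaces $c$ by $c+g$; and $\mathrm{halt}$ outputs $c$. A \emph{program
with memory} also has binary cells, initially zero, and nodes that branch on a given
cell (\emph{read}) or complement it (\emph{toggle}). The \emph{size} is the number
of nodes and cells.
\end{definition}

\begin{proposition}\label{prop:sim}
For every integer $a\ge1$ there are constants $\kappa$ and $R$ with the following
property. Given $\C$ with $d\ge\kappa\log n$ and a program $\Pi$ of size at most
$n^a$, possibly with memory, one can compute in time $n^{O_a(1)}$ a parity-check
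matrix with $n^{O_a(1)}$ rows and degree-dependent thresholds such that:
\begin{enumerate}
\item If $\Pi$ halts on $y$ within $T\ge1$ steps from every initial codeword, then
the decoder converges within $O_a(Tn\log n)$ iterations. The limit is an output of
$\Pi$ for some initial codeword, or a codeword at distance less than $d/2$ from $y$.
\item If $\Pi$ has no memory, then all thresholds are equal. In this case, for $y$
at distance more than $R$ from $\C$, the decoder converges if and only if $\Pi$
halts from the initial codeword $c(y)$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}[Proof of Theorems~\ref{thm:ml} and~\ref{thm:circuit}]
Let $z$ be the restriction of $y+c$ to $I$. The node $\mathrm{test}(i)$ reads $z_i$,
and $\mathrm{move}(g_i)$ complements it. Both programs begin by setting $z=0$, so
that $c=c(y)$.

For Theorem~\ref{thm:ml}, use $z$ as a binary counter. For $t=0,1,\dots,n$ in turn,
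run through all $2^k$ values of $z$. For each value, compute $|y+c|$ by $n$ tests
and halt if it is at most $t$. A node only has to record $t$, a position, and a
partial count. So this program has size $O(n^3)$ and no memory. It outputs a nearest
codeword within $O(n^22^k)$ steps.

For Theorem~\ref{thm:circuit}, test the positions of $P$ and store $s(y)$ in memory.
Evaluate the circuit, using one cell per gate. Then apply $\mathrm{move}(g_i)$ for
each $i\in I$ with $\psi(s(y))_i=1$. The size and running time are $O(n^a)$, and the
output agrees with $y+\psi(s(y))$ on $I$.

Now apply Proposition~\ref{prop:sim}. A codeword at distance less than $d/2$ from
$y$ is the unique nearest one.
\end{IEEEproof}

The rest of this section proves Proposition~\ref{prop:sim}. Put
\[
K=7a+5,\qquad R=K+4 .
\]
Implied constants may depend on $a$. We take $\kappa$ large in terms of $a$. Since
$n\ge d\ge\kappa$, both $n$ and $d$ are then large. In particular $d\ge12R$, so a
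word has at most one representation $c+v$ with $c\in\C$ and $|v|\le R$.

\subsection{Representing a Program by Error Patterns}\label{sec:states}

A received word close to the code may put the decoder in the middle of the program,
so we first protect $\Pi$ against this. Let $\mathrm{guard}(g)$ be an acyclic
subprogram with $O(n)$ nodes that tests all positions and decides whether
$|y+c+g|\le R$. Form $\Pi'$ from $\Pi$ by two changes. Insert $\mathrm{guard}(0)$
before every node, and halt if it answers yes. Insert $\mathrm{guard}(g)$ directly
after every $\mathrm{move}(g)$, and if it answers yes, \emph{restart}: clear the
memory and go to the start of $\Pi'$.

\begin{lemma}\label{lem:guard}
From its start node, $\Pi'$ follows $\Pi$ with a slowdown of $O(n)$, except that it
halts as soon as $|y+c|\le R$. From an arbitrary node and a codeword $c$ with
$|y+c|\le R$, it outputs $c$ or restarts within $O(n)$ steps, whichever branches the
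original nodes of $\Pi$ take.
\end{lemma}
\begin{IEEEproof}
In a run from the start, the guard after a move repeats the question that the guard
before it answered negatively, so no restart occurs. In the second situation, within
$O(n)$ steps and before changing $c$, the program halts, restarts, begins a complete
$\mathrm{guard}(0)$, or reaches a node $\mathrm{move}(g)$. A complete
$\mathrm{guard}(0)$ halts with output $c$. After the move, $\mathrm{guard}(g)$
answers yes.
\end{IEEEproof}

We shall choose a family of $K$-sets of positions, called \emph{bases}, any two of
which share at most $K-3$ positions. Some bases $w$ have one designated
\emph{extension} $w+e_i$ with $i\notin w$. Bases and extensions are called
\emph{states}. A set of size at most $K+2$ contains at most one base. Hence
\begin{equation}\label{eq:unique}
\text{every set arises from at most one state by adding one position.}
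\end{equation}

A state $w$ gives each position $j\notin w$ one of three instructions: \emph{flip}
$x_j$, \emph{keep} $x_j$, or \emph{reset} $x_j$ to $y_j$. The instruction must be
keep if $w+e_j$ is a state. To \emph{execute} $w$ on the word $x=c+w$ is to flip all
positions of $w$ and follow the instructions elsewhere. We need the following
transitions, in which unmentioned positions are kept.
\begin{itemize}
\item \emph{Jump.} Flip a base $w'$ that is disjoint from $w$ and from the extension
of $w$, if there is one. The result is $c+w'$.
\item \emph{Test $i$.} Let $w,w'$ be disjoint bases that avoid $i$, and designate
$w'+e_i$. Flip $w'$ and reset $i$. The result is $c+w'+(y_i+c_i)e_i$.
\item \emph{Move by $g$, for $|g|\le n/2$.} Take a base $w$ disjoint from $g$ and a
base $w'$ disjoint from $w$. Flip $g+w'$. The result is $(c+g)+w'$.
\item \emph{Move by $g$, for $|g|>n/2$.} Take a base $w\subset g$ and designate an
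extension $w+e_i\subset g$. Flip $g+w+e_i$. The result is $(c+g)+(w+e_i)$.
\item \emph{Halt.} Keep all positions. The result is $c$.
\end{itemize}

Give each node of $\Pi'$ a set of $K+2$ pairwise disjoint bases, its \emph{entries}.
Any state can jump to at least one of them. Each entry is the root of its own tree
of new states. The entry jumps to a base suited to the node, that base performs the
transition of the node, and each resulting state jumps to an entry of the proper
successor. The next subsection supplies fewer than $n$ further bases, the
\emph{groups}. They are pairwise disjoint, and each jumps to an entry of the start
node.

Altogether fewer than $n^{K-3}$ bases are needed, and they can be chosen greedily,
groups first. Each new base must lie in a prescribed set of at least $n/3$
positions. Each earlier base excludes at most $K^2n^2$ candidates, and
$K^2n^{K-1}<\binom{\lfloor n/3\rfloor}{K}$.

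\subsection{Rows That Collect the Syndrome}

The decoder must get from an arbitrary word to a state without meeting a codeword,
since it would stay there. To this end we let the nonzero syndrome bits travel up a
tree of OR gates.

\begin{lemma}\label{lem:Z}
One can find in polynomial time a set $Z\subset P$ of size $K\lfloor r/(2K)\rfloor$
such that every nonzero codeword has more than $2R$ positions outside $Z$.
\end{lemma}
\begin{IEEEproof}
Choose $Z$ at random. At most $(n+1)^{2R}$ codewords have at most $2R$ positions in
$I$. For each nonzero one, there are at most $(n+1)^{2R}$ ways to discard at most
$2R$ of its positions in $P$. At least $d-4R$ positions in $P$ remain, and they all
lie in $Z$ with probability at most $2^{-(d-4R)}$. These probabilities sum to less
than one. There are polynomially many of them, so the method of conditional
expectations finds $Z$.
\end{IEEEproof}

Partition $Z$ into groups of size $K$, and arrange the groups as the vertices of a
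binary tree of depth at most $\log r$. Since $r\ge d-1\ge4K$, we can distribute the
positions of $P\setminus Z$ so that each group receives between $1$ and $3K$ of
them. The \emph{inputs} of a group are these positions and the positions of its
child groups. For $j\in Z$, let $\In(j)$ be the set of inputs of the group of $j$,
so that $1\le|\In(j)|\le5K$. Positions of the root have depth $0$, and the inputs of
a group are one level deeper than the group.

For $s\subseteq P$, let $\pi(s)$ be the union of the groups that have an input in
$s$. Let $J\ge0$ be an integer, equal to zero for programs without memory. Put
$\delta=J+5$ and $u_j=2\delta\,(K2^{5K})^{\mathrm{depth}(j)}$.

The \emph{collecting rows} are $u_j$ copies of $p_j$ for each $j\in P\setminus Z$,
and $u_j$ copies of $p_j+\sum_{l\in T}p_l$ for each $j\in Z$ and each nonempty
$T\subseteq\In(j)$. They span $\C^\perp$. Let $F$ be their potential and $E$ their
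number. Then $|F|\le E$ and $2\delta\le E\le\delta n^{O(1)}$.

\begin{lemma}\label{lem:collect}
Let $j\in P$ and $s=s(x)$. Then $F(x+e_j)-F(x)$ is at least $2\delta$ if
$s_j\ne\pi(s)_j$, and at most $-2\delta$ otherwise.
\end{lemma}
\begin{IEEEproof}
We have $F(x)=\sum_{j\in P}u_j(-1)^{s_j}\Gamma_j$, where $\Gamma_j=1$ for
$j\notin Z$. For $j\in Z$, the factor $\Gamma_j$ is $2^{|\In(j)|}-1$ if $s$ vanishes
on $\In(j)$, and $-1$ otherwise. So $\Gamma_j$ has sign $(-1)^{\pi(s)_j}$, and
flipping $s_j$ changes the $j$-th term by at least $2u_j$ in the stated direction.
The only other terms that change belong to the $K$ positions $l$ with $j\in\In(l)$.
Each changes by at most $2^{5K}u_l=u_j/K$. Finally, $u_j\ge2\delta$.
\end{IEEEproof}

\subsection{The Matrix and Its Threshold}\label{sec:matrix}

Put $\Delta=3E+\delta$. Let $\Delta_i=\Delta$ for $i\in I$ and $\Delta_i=\delta$ for
$i\in P$. For $1\le|v|\le R-1$ define
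\[
q(v)=\begin{cases}
\Delta_i&\text{if }v=e_i,\\
-6\Delta&\text{if $v$ is a state},\\
2\Delta,\ -2\Delta,\ 0&\text{if $v=w+e_j$ is not a state, and the state $w$}\\[-2pt]
&\quad\text{gives $j\notin w$ the instruction flip, keep, reset, respectively},\\
0&\text{otherwise}.
\end{cases}
\]
This is well defined by~\eqref{eq:unique}. Note that $|q|\le2\Delta$ except at
states, and that $q=0$ at weight $R-1$. For $x\notin\C$, the target potential is
\[
\Phi(x)=\begin{cases}
2E+6\Delta\,(R-1-|v|)+q(v)&\text{if }x=c+v,\ c\in\C,\ 1\le|v|\le R-1,\\
F(x)&\text{otherwise}.
\end{cases}
\]
The difference $G=\Phi-F$ is supported on at most $n^R$ cosets. Apply
Lemma~\ref{lem:interp} with $W=\sum|G|+10\max|\Phi|$, and append $\lambda$ copies of
the collecting rows. This gives a parity-check matrix with $(\delta n)^{O(1)}$ rows.
Its potential satisfies $f(0)\ge\lambda W$, and $|f-\lambda\Phi|\le\lambda$ outside
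$\C$.

The number $\Delta_i-\Phi(e_i)$ does not depend on $i$. Choose an \emph{odd}
threshold $b$ with
\[
\bigl|4b-f(0)-\lambda(\Delta_i-\Phi(e_i))\bigr|\le4 .
\]
Then $|4b-2\deg i-\lambda\Delta_i|\le2\lambda$. Also
$\deg i\ge4\lambda\max|\Phi|\ge4\lambda\Delta$. Hence
\begin{equation}\label{eq:b}
\lambda J<\tfrac12\deg i<b<\deg i .
\end{equation}

For later use, we allow up to $J/4$ \emph{auxiliary} rows, each repeated $\lambda$
times, whose messages may be arbitrary. They are not counted in $f$ or
in~\eqref{eq:b}. Let $\nu_i\le J/4$ be the number of them, before repetition, that
send $y_i+1$ to $i$.

Copies of a row carry equal messages, and all multiplicities are even. So $N_i$ is
even, and a variable with threshold $b$ is never tied. It always sends its estimate
$x_i$ to all its checks.

If $x$ or $x+e_i$ is a codeword $c$, then all non-auxiliary checks send $c_i$ to
$i$, and the next value of $x_i$ is $c_i$ by~\eqref{eq:b}. In particular, codewords
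are fixed. In all other cases put $D_i=\Phi(x+e_i)-\Phi(x)$.
Equation~\eqref{eq:count} gives
\begin{equation}\label{eq:margin}
\frac{4(N_i-b)}{\lambda}=\varepsilon_iD_i-\Delta_i+4\nu_i+\zeta_i,
\qquad|\zeta_i|\le4 .
\end{equation}
Since $|4\nu_i+\zeta_i|<\delta\le\Delta_i$, one iteration has the following effect,
for either sign $\varepsilon_i$:
\begin{equation}\label{eq:rule}
D_i\ge2\Delta_i:\ \text{flip};\qquad
D_i\le-2\Delta_i:\ \text{keep};\qquad
|D_i|\le\Delta_i-\delta:\ \text{reset}.
\end{equation}

\begin{lemma}\label{lem:step}
Let $x$ be the current estimate and $x'$ the next one.
\begin{enumerate}
\item[(a)] If $x=c+w$ for a state $w$, then the iteration executes $w$.
\item[(b)] If $x=c+v$, where $|v|\le R-1$ and $v$ is not a state, and $x$ agrees
with $y$ on $I$, then the estimate becomes $c$ within two iterations.
\item[(c)] If $x$ is at distance at least $R$ from $\C$ and agrees with $y$ on $I$,
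then $x'$ agrees with $y$ on $I$ and $s(x')=\pi(s(x))$, with one exception: if
$x=c+v$ with $|v|=R$, then the positions of $v\cap P$ are flipped, whatever $\pi$
prescribes for them.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) For $j\in w$ we have $D_j=12\Delta+q(w+e_j)\ge6\Delta$. For $j\notin w$ we have
$D_j=q(w+e_j)$. Apply~\eqref{eq:rule}.

(b) Assume $v\ne0$, and first let $j\notin v$. If $|v|<R-1$, then
$D_j\le-6\Delta+4\Delta$, so $j$ is kept. If $|v|=R-1$, then $-3E\le D_j\le-E$. So
$j$ is kept if $j\in P$, and is reset to its present value if $j\in I$.

Now let $j\in v$. If $v=e_j$, then $j$ is flipped. Otherwise $D_j\ge6\Delta-4\Delta$
unless $v+e_j$ is a state, which by~\eqref{eq:unique} happens for at most one $j$.
Thus $|x'+c|\le1$. The hypothesis on $I$ was used only at weight $R-1$, so the same
argument shows that the next estimate is $c$.

(c) If $x+e_j$ is also at distance at least $R$ from $\C$, then
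$D_j=F(x+e_j)-F(x)$. Otherwise $x=c+v$ with $|v|=R$ and $j\in v$, and
$E\le D_j\le3E$. In both cases $|D_j|\le3E$, so the positions of $I$ are reset. For
the positions of $P$, use Lemma~\ref{lem:collect} and $E\ge2\delta$.
\end{IEEEproof}

\begin{lemma}\label{lem:entry}
For every $y$, one of the following happens within $O(\log n)$ iterations, and no
codeword is visited before it happens:
\begin{enumerate}
\item[(i)] the estimate is $c(y)+w$ for a group $w$;
\item[(ii)] the estimate is $c$ or $c+w$, where $w$ is a state and $c$ is a codeword
with $|y+c|\le R$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Put $c_0=c(y)$. As long as Lemma~\ref{lem:step}(c) applies, the estimate is $c_0+s$,
where $s$ is its syndrome. We use the following consequence of Lemma~\ref{lem:Z}
throughout: if $s$ has at most $R$ positions outside $Z$, then $c_0+s$ is at
distance more than $R$ from every codeword other than $c_0$.

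\emph{Case 1: the estimate is at distance more than $R$ from $\C$.} Then $|s|>K$, so
the next syndrome $\pi(s)$ is a nonempty union of groups. A union of two or more
groups has weight at least $2K>R$, so this case applies to it again. The largest
depth occurring in the syndrome decreases at each step. Hence a single group is
reached.

\emph{Case 2: $y$ is at distance exactly $R$ from a codeword other than $c_0$.} Then
$|s|\ge d-R$. A group has at most $5K$ inputs, so $|\pi(s)|\ge(|s|-K)/5>2R$. The
next syndrome differs from $\pi(s)$ in at most $R$ positions. It therefore has
weight more than $R$ and at most $R$ positions outside $Z$, and Case~1 applies.

\emph{Case 3: $y$ is at distance exactly $R$ from $c_0$.} While $|s|=R$, the next
syndrome is $\pi(s)\setminus s$. It lies in $Z$, and is empty or has smaller largest
depth. After $O(\log n)$ iterations, either $|s|>R$ and Case~1 applies, or $|s|<R$.
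In the latter event $s$ is a state or Lemma~\ref{lem:step}(b) applies, which
gives~(ii).

\emph{Case 4: $y=c+v$ with $|v|<R$.} Again $v$ is a state or Lemma~\ref{lem:step}(b)
applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:sim} without memory]
Take $J=0$. Once the estimate is a codeword plus a state, the decoder runs $\Pi'$ by
Lemma~\ref{lem:step}(a). It uses $O(1)$ iterations per step, and the estimate is a
codeword only after a halt. In case~(i) of Lemma~\ref{lem:entry}, the run begins at
the start node with the codeword $c(y)$. In case~(ii), Lemma~\ref{lem:guard} shows
that the decoder stops at the codeword within distance $R$ of $y$, or restarts. Both
claims now follow from the first part of Lemma~\ref{lem:guard}.
\end{IEEEproof}

This completes the proof of Theorem~\ref{thm:ml}.

\subsection{Storing Data on the Edges}

So far the whole configuration of the decoder has been the $n$-bit estimate. A
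circuit may need far more space. We obtain it from a few variables that are tied on
purpose, since a tied variable sends different messages on different edges.

Put $L=\lceil a\log n\rceil$, and address the cells by $\alpha\in\F^L$. Choose
$Q\subset P$ with $|Q|=6L+5$, and a \emph{sensor} position $o\in P\setminus Q$. We
apply Sections~\ref{sec:states}--\ref{sec:matrix} to $\C$ punctured on $Q$, whose
distance is at least $d-|Q|$. The rows constructed there vanish on $Q$, the guards
ignore $Q$, and $x$ now denotes the estimate outside $Q$. The rows that meet $Q$
will be the auxiliary rows. Their multiplicities are given below before the
$\lambda$-fold repetition.

We replace each node of $\Pi'$ by $2^{|Q|+1}$ copies, which record $y+c$ on
$Q\cup\{o\}$. Moves update the record, and tests of positions in $Q$ consult it. We
lengthen the tree of each entry by $O(L)$ jumps, and we add an initial phase that
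fills in the record. The number of bases is $O(n^{a+1}2^{|Q|}L)$, which is still
less than $n^{K-3}$.

A quantity is called \emph{known} if, in a run from the start, it is determined by
the current state. For example, $y_i+c(x)_i$ is known for $i\in Q$ once the record
is complete. The path from the last entry to the current state is known, and so is
the change of $c(x)$ along each transition.

\subsubsection{Memory rows}
Let $\Omega=\F^L\times\F^3$, with points $\omega=(\alpha,\tau_1,\tau_2,\tau_3)$. A
\emph{literal} is one of the $2L$ functions $\alpha_l$ and $1+\alpha_l$. Assign a
function $\phi_i:\Omega\to\F$ to each $i\in Q\cup\{o\}$ as follows.
\begin{itemize}
\item Three \emph{registers} $A,A',B$ have $\phi=1$. For each literal $\ell$, one
register $B_\ell$ has $\phi=\ell$.
\item The other $4L+2$ nodes of $Q$ are \emph{drivers}. Their functions are $\tau_2$,
$\tau_3$, and $\ell$ and $\ell\tau_1$ for each literal $\ell$.
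\item The sensor has $\phi_o=\tau_1$.
\end{itemize}
Let $\mathcal V$ be the span of the driver functions. It contains every $\phi_i$,
and it contains $\phi_i\tau_1$ for every register $i$. The \emph{memory rows} are
$h_\omega=\sum_{i\in Q\cup\{o\}}\phi_i(\omega)p_i$ for $\omega\in\Omega$.

The \emph{relative value} of a message to or from $i$ is its sum with $c(x)_i$. Let
$m_i(\omega)$ be the relative value of the message from $i$ to $h_\omega$, or zero if
$\phi_i(\omega)=0$. Since $h_\omega\cdot c(x)=0$, the sum of all messages entering
$h_\omega$ is
\[
\sigma(\omega)=\sum_{i\in Q\cup\{o\}}m_i(\omega).
\]
The message from $h_\omega$ to $i$ has relative value $\sigma(\omega)+m_i(\omega)$.
Call $i$ \emph{balanced} if exactly half of its memory rows send it each value.

We use one more transition, called \emph{sensing}. It is laid out like a test of $o$
from a base $w$, but the value $q(w+e_o)$ will be chosen differently.

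\subsubsection{Control rows}
Let $\Sigma$ consist of all states and all sets $w+e_o$ with $w$ a sensing base.
Choose a space $V$ of dual codewords that vanish on $Q$, such that any two elements
of $\Sigma\cup\{0\}$ are separated by some $h\in V$. Each pair is separated by half
of the dual codewords of the punctured code. So generators can be chosen greedily,
by conditional expectations, each halving the number of unseparated pairs. This
gives $4\le|V|\le n^{O(1)}$. Give each memory row the multiplicity $|V|$.

For $i\in Q$, let $\theta_i$ be an integer function on $\Sigma$ with
$\theta_i(w+e_o)=\theta_i(w)$ at sensing bases. Put
$U_i=4|\Omega|+\sum_v|\theta_i(v)|$. The \emph{control rows} of $i$ are the words
$p_i+h$, for $h\in V$, with multiplicities
$U_i+\sum_{v\in\Sigma}\theta_i(v)(-1)^{h\cdot v}$. Such a row sends the relative
value $h\cdot x$ to $i$. By orthogonality of characters, zeros outnumber ones among
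these values by exactly $|V|\theta_i(v)$ when $x=c+v$ with $v\in\Sigma$, and by
$|V|U_i$ when $x$ is a codeword.

The corresponding excess from the memory rows is at most $|V||\Omega|$ in absolute
value. Give $i$ the threshold $\frac12\deg i+\lambda|V||\Omega|$. Then $i$ is tied
exactly when, before repetition, the value $y_i+1$ has an excess of $2|V||\Omega|$.
Thus a state $v$ can prescribe any of three actions for $i$.
\begin{itemize}
\item \emph{Force.} With $\theta_i(v)=\pm4|\Omega|$, the node sends a chosen relative
value on all edges.
\item \emph{Reset.} With $\theta_i(v)=0$, it sends $y_i$ on all edges.
\item \emph{Tie.} With $\theta_i(v)=-2|\Omega|(-1)^{y_i+c(x)_i}$, a balanced node is
tied, and $m_i$ becomes $\phi_i(\sigma+m_i+1)$.
\end{itemize}
In addition, the change of $c(x)$ in the iteration adds a known multiple of $\phi_i$
to $m_i$.

Nodes are forced unless stated otherwise. Let $J$ be four times the number of memory
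and control rows. These rows depend on the states and their actions, but not on
$\Phi$ or $\lambda$, so the definitions are not circular. By~\eqref{eq:b}, the nodes
of $Q$ have degree less than $b$ and all other nodes have degree more than $b$.
Hence the threshold is a function of the degree. All rows together span $\C^\perp$.

Write $\sigma\equiv Y$ if $\sigma+Y$ is a known element of $\mathcal V$. Forced nodes
and the sensor contribute known elements of $\mathcal V$ to $\sigma$. If a transition
has only one outcome, then forcing the drivers suitably turns the known element in
the next state into any element of $\mathcal V$ that we choose. If it has two
outcomes, we can still add any one element of $\mathcal V$ to both.

\subsubsection{Sensing}
At a sensing base $w$, we want $o$ to flip exactly when $\sigma$ is nonzero somewhere
on $\{\tau_1=1\}$. Call a row violated if the messages entering it sum to one.

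The number of violated control rows through $o$ is known. Indeed, if $i$ was forced
or reset in the preceding iteration, then exactly half of its control rows through
$o$ are violated, because $\theta_i(w)=\theta_i(w+e_o)$. If $i$ was tied, its
relative messages to the control rows are determined by the preceding and current
states. The number of violated memory rows through $o$ is zero if $\sigma$ vanishes
on $\{\tau_1=1\}$, and at least $|V|\ge4$ otherwise.

The sign $\varepsilon_o$ is known. So $\nu_o$ has a known value $\nu$ in the first
case, and $\varepsilon_o(\nu_o-\nu)\ge4$ in the second. Set
\[
q(w+e_o)=\varepsilon_o(\delta-4\nu)-8 .
\]
The right side of~\eqref{eq:margin} becomes $4(\nu_o-\nu)-8\varepsilon_o+\zeta_o$, so
$o$ is kept in the first case and flipped in the second. Since
$|q(w+e_o)|\le2\Delta$, the rest of Section~\ref{sec:matrix} is unaffected. With
arbitrary auxiliary messages, sensing still leads to one of its two outcomes.

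\subsubsection{Holding and copying}
Let $X(\alpha)$ be the content of cell $\alpha$. At every entry after the initial
phase we maintain
\begin{equation}\label{eq:inv}
m_A=X+\tau_1,\qquad m_{A'}=0,\qquad\sigma=X+\tau_2 .
\end{equation}

To \emph{hold} is to tie both $A$ and $A'$. Up to known constants, this adds the same
function to $m_A$ and $m_{A'}$, so it preserves $m_A+m_{A'}\equiv X$. We hold from
each entry until the write-back described below.

We must check that $A$ and $A'$ stay balanced. In all the steps below, each of
$m_A,m_{A'}$ is a function of $(\alpha,\tau_1)$ plus a common known linear form
$\eta$ in $(\tau_2,\tau_3)$. Likewise, $\sigma$ is a function of $(\alpha,\tau_1)$
plus a known linear form $\xi$ in $(\tau_2,\tau_3)$. If $\xi\ne\eta$, both nodes are
balanced, and $\eta$ becomes $\eta+\xi\ne0$. At an entry, $\eta=0$ and $\xi=\tau_2$.
Afterwards $\eta\ne0$, so we use $\xi=0$ whenever the preceding transition has one
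outcome. At a test or a sensing step, the new $\eta$ is the same in both outcomes.
The drivers can add any of four forms to the next $\xi$, and each outcome excludes
only one of them. Hence holding is always possible.

To \emph{copy} into a register $i$ is to tie it at a moment when it was forced in the
preceding iteration and $\sigma=Y(\alpha)+\tau_1$. The term $\tau_1$ makes $i$
balanced, and afterwards $m_i\equiv\phi_iY$. Before each copy we use the drivers to
bring $\sigma$ into this form. One iteration therefore gives
\begin{equation}\label{eq:ops}
\text{hold:}\quad\sigma\equiv X;\qquad\qquad
\text{hold and copy $Y$ into $i$:}\quad\sigma\equiv X+\phi_iY .
\end{equation}
In particular, copying into $B_\ell$ and then into $B$, while holding, takes $Y$ to
$X+\ell Y$ and then to $\ell Y$.

\subsubsection{The operations}
Every node of $\Pi'$ other than a halt begins with one holding iteration, which gives
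$\sigma\equiv X$. It ends with a \emph{write-back} of the new content $X'$, starting
from $\sigma=X'+\tau_1$. The write-back takes two jumps, without holding. First copy
into $B$, and then copy into $A$. The constant to which $A$ is forced in the first
jump is chosen so that $m_A=X'+\tau_1$ after the second. Forcing $A'$ and the drivers
in the second jump restores~\eqref{eq:inv}.

Let $\mathbf 1_\beta$ be the indicator of the address $\beta$. It is a product of $L$
literals. Between the first iteration and the write-back we proceed as follows.
\begin{itemize}
\item \emph{Test or move.} Hold during the transition and for one further jump. Then
$\sigma\equiv X$.
\item \emph{Read cell $\beta$.} Starting from $Y=X$, multiply by the literals of
$\mathbf 1_\beta$ in turn, and arrange that $\sigma=\mathbf 1_\beta X$. Sensing now
branches on $X(\beta)$. Hold for one further jump.
\item \emph{Toggle cell $\beta$.} Copy $X$ into $B$. By~\eqref{eq:ops} this gives
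$\sigma\equiv0\equiv1$. Starting from $Y=1$, multiply by the literals of
$\mathbf 1_\beta$, but omit the last copy into $B$. Then
$\sigma\equiv X+\mathbf 1_\beta$.
\end{itemize}
In each case $B$ is forced in the last iteration, as the write-back requires.

The initial phase is entered from the groups and at every restart. It first tests
$o$. Then it treats each $i\in Q$ in turn. In one jump it resets $i$ and forces the
other nodes so that $\sigma=(y_i+c(x)_i)\phi_i$. This is possible because $m_o$ is a
known multiple of $\tau_1$, which can be cancelled by two drivers $\ell\tau_1$ and
$(1+\ell)\tau_1$ different from $i$. Sensing then reveals $y_i+c(x)_i$, and hence
$y_i+c_i$. Once the record is complete, the phase forces $\sigma=\tau_1$ and writes
back $X'=0$. None of this depends on the earlier messages of $Q$.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:sim} with memory]
Lemma~\ref{lem:entry} holds for arbitrary auxiliary messages. In case~(i) the decoder
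enters the initial phase, and then runs $\Pi'$ correctly with $O(\log n)$ iterations
per step.

In case~(ii), the record and the outcomes of sensing may be wrong. But jumps, moves,
and tests outside $Q$ are still correct, and the initial phase is acyclic and makes
no moves. By Lemma~\ref{lem:guard}, the decoder halts with the current codeword or
restarts properly.

Thus the estimate outside $Q$ reaches, and stays at, the restriction of a codeword
$c$, and it meets no other codeword of the punctured code. Either $c$ is an output of
$\Pi$, or $|y+c|\le R+|Q|<d/2$. From then on, the control rows force every $i\in Q$
to $c_i$, because $U_i\ge4|\Omega|$.
\end{IEEEproof}

\section{Decoding Redundancy: Comparisons and Consequences}\label{sec:comp}

\subsection{Belief Propagation}

No analogue of Theorem~\ref{thm:ml} holds for the standard sum-product decoder.

\begin{proposition}\label{prop:bp}
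Let $\C$ have dual distance $d^\perp\ge2$, and let $0<p<1/3$. Suppose that a
parity-check matrix of $\C$ has $m$ rows, where
$2m\,\mathrm{artanh}\bigl((1-p)^{d^\perp-1}\bigr)\le\ln2$. Then BP for the BSC$(p)$
outputs the received word in every iteration.
\end{proposition}
\begin{IEEEproof}
The channel log-likelihood ratios have magnitude $\Lambda=\ln\frac{1-p}{p}>\ln2$.
Suppose that all variable messages have magnitude at most $\Lambda+\ln2$, as they do
initially. We have $\tanh\frac{\Lambda+\ln2}{2}=\frac{2-3p}{2-p}\le1-p$. So the check
messages entering a variable have total magnitude at most $\ln2$. The bound on the
variable messages persists, and no decision changes.
\end{IEEEproof}

Almost all linear codes of a fixed rate in $(0,1)$ have $d$ and $d^\perp$ linear in
$n$. For these codes and fixed $p<1/3$, BP needs $2^{\Omega(n)}$ rows to correct even
one error, whereas Gallager B is an ML decoder with $n^{O(1)}$ rows.

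\subsection{Efficiently Decodable Codes}

\begin{corollary}\label{cor:equiv}
Consider a family of binary linear codes with $d/\log n\to\infty$, used with
equiprobable codewords on the BSC$(p_n)$, where $p_n\le1/2$. For any sequence
$\epsilon_n$, the following are equivalent.
\begin{enumerate}
\item Decoding circuits of polynomial size achieve block error probability at most
$\epsilon_n$ for all large $n$.
\item Gallager B with degree-dependent thresholds does so with polynomially many rows
and iterations.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Unrolling the iterations gives a circuit of polynomial size. Conversely, let
$\mathrm{Dec}$ be a decoding circuit, and put $\psi_c(s)=\mathrm{Dec}(s+c)+s+c$ for
$c\in\C$. If $c$ is uniform, then $s(e)+c$ is the sum of the error $e$ and an
independent uniform codeword. So for some fixed $c$, the probability that
$\psi_c(s(e))\ne e$ is at most $\epsilon_n$. Apply Theorem~\ref{thm:circuit} to
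$\psi_c$. The resulting decoder corrects one pattern in each coset, and that pattern
is at least as likely as the one corrected by $\psi_c$, if there is one.
\end{IEEEproof}

\emph{BCH codes.} Primitive narrow-sense BCH codes of designed distance $2t+1$ have a
polynomial-time syndrome decoder for $t$ errors, and their dual distance is at least
$(n+1)/2-(t-1)\sqrt{n+1}$~\cite{ms}. Let $t\ge\kappa\log n$ for a suitable absolute
constant $\kappa$. By Theorem~\ref{thm:circuit}, Gallager B corrects all patterns of
at most $t$ errors with polynomially many rows and iterations. For $t\le\sqrt n/4$ it
does so although every nonzero check involves at least $n/4$ positions.

\emph{Polar codes.} At any rate below the capacity of a fixed BSC, and for any
$0<\beta<1/2$, successive cancellation decoding of polar codes has error probability
at most $2^{-n^\beta}$ for large $n$~\cite{at}. This forces $d=\Omega(n^\beta)$. By
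Corollary~\ref{cor:equiv}, Gallager B achieves the same performance on the same codes
in polynomial time.

\emph{Margulis and projective geometry codes.} These are the two families examined
in~\cite{lhmh}. Margulis codes have column weight three and girth
$\Omega(\log n)$~\cite{margulis}, so $d=n^{\Omega(1)}$ by Tanner's tree
bound~\cite{tanner}. The type-I code of $\mathrm{PG}(2,2^s)$ has
$d=2^s+2>\sqrt n$~\cite{klf}. Theorem~\ref{thm:ml} therefore applies to all
sufficiently long members of both families. It gives no useful bound at length
$2640$.

\subsection{The Number of Iterations}

Theorem~\ref{thm:ml} cannot hold with polynomially many iterations unless
$\mathrm{NP}\subseteq\mathrm{P/poly}$. Indeed, Bruck and Naor~\cite{bn} gave codes for
which ML decoding circuits of polynomial size would imply this inclusion. Repeating
every coordinate $n$ times preserves that property and meets our distance condition.
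The long-term behavior of the decoder is also hard to predict; compare~\cite{goles}
for majority networks.

\begin{corollary}
Given a parity-check matrix, a single threshold, and a received word, it is
PSPACE-complete to decide whether Gallager B converges.
\end{corollary}
\begin{IEEEproof}
A configuration has one bit per edge, so the problem is in PSPACE. For hardness, fix
a deterministic linear-space Turing machine with a PSPACE-complete language. Given an
input, let $k$ be a sufficiently large linear bound on the number of tape bits. Let
$\C$ repeat each of $k$ information bits $k$ times. Let $y$ have $\lfloor k/2\rfloor$
ones, all in one block, so that $y$ is at distance more than $R$ from $\C$. A program
of size $O(k)$ without memory can use the restriction of $y+c$ to $I$ as the tape. It
writes the input, simulates the machine, halts on acceptance, and loops otherwise.
Apply the second part of Proposition~\ref{prop:sim}.
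\end{IEEEproof}

\section{Conclusions}\label{sec:concl}

For binary linear codes whose distance exceeds a suitable multiple of $\log n$,
polynomially many redundant rows remove every failure of Gallager B that ML decoding
avoids. With degree-dependent thresholds, polynomially many rows and iterations also
suffice to match any decoding circuit of polynomial size. For codes of
superlogarithmic distance, a superpolynomial lower bound on the product of rows and
iterations for such decoders would therefore be a lower bound for general circuits.

The exponents in our construction are large, and the rows are heavily repeated. We do
not know whether the results hold with distinct rows, with plain majority thresholds,
or without the distance condition. The least possible exponent in
Theorem~\ref{thm:ml} is also open.

\end{document}
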